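# The Limits of Collective Revelation: How Many Agents Does Self-Verification Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collective revelation induces Bayesian agents to pool independent samples of private size by scoring them against one another. Goel, Reeves and Pennock showed that, for binary outcomes and a beta prior, three agents are enough. We determine how far this extends to other known priors on finitely many outcomes, requiring as they do that incentives hold for every vector of sample sizes.

For binary outcomes, three agents suffice under every prior. They can also balance the budget if the prior has at least three support points. For three or more outcomes and samples of size at most $T\ge2$, the number of agents needed to handle every prior is exactly $T+1$. With fewer, some prior forces a worst-case forecast error arbitrarily close to $1/2$.

When sample sizes are unbounded, the answer is governed by dimension. In a compact, regularly parameterized analytic model, a fixed number of agents suffices for exact pooling under every prior if and only if the model has one parameter. With two or more parameters, the priors under which no number of agents suffices are dense in total variation.

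**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Peer prediction, forecast aggregation, lower bounds, budget balance

## 1. INTRODUCTION

To combine several forecasts correctly, one must know how much evidence lies behind each. The *collective revelation* mechanism of Goel, Reeves and Pennock [9] obtains this information without ground truth. For binary outcomes and a beta prior, two agents with one observation apiece can keep a third honest, however many observations she holds. That construction uses conjugacy throughout, and its authors remark that an extension to arbitrary distributions appears difficult.

We identify when an extension exists. Informally, a mechanism is *revealing* if, in equilibrium, it outputs the forecast implied by everyone's pooled evidence. This must hold for all sample sizes, and must not depend on how an indifferent agent breaks ties. The mechanism may be tailored to the prior. For finite outcome sets, we prove three results.

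1. **Three outcomes require $T+1$ agents.** Suppose there are at least three outcomes and each agent holds at most $T\ge2$ observations. Then $T+1$ agents suffice under every prior, with a balanced budget if the prior has full support. With $T$ agents, no worst-case error below $1/2$ can be guaranteed across full-support priors (Theorems 3.1 and 3.2). Announcing $1/2$ for every probability already achieves error $1/2$.

2. **Two outcomes require three agents.** Three agents suffice under every prior, with no bound on sample sizes. If the prior has at least three support points, the mechanism can be strictly truthful and budget balanced. Two agents fail already under the uniform prior (Theorem 3.3). The balanced mechanisms of [9] for binary outcomes need a beta prior and at least four agents.

3. **The dividing line is dimension.** Let sample sizes be unbounded, and let the model be analytic in the sense of Definition 3.2. If it is compact and has one parameter, a fixed number of agents suffices under every prior. If it has two or more parameters, an arbitrarily small change to any prior can make exact revelation impossible for all numbers of agents at once (Theorem 3.4).

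Section 2 sets out the model, Section 3 contains the bounds, and Section 4 discusses their scope. One technical lemma is proved in the Appendix.

### Background and Related Work

Table 1 compares our bounds with earlier ones.

| Outcomes | Priors | Sample sizes | Number of agents | Source |
|---|---|---|---|---|
| 2 | beta | unbounded | 3 suffice; 4 with a balanced budget | [9] |
| $k$ | Dirichlet | unbounded | 3 suffice | follows from [8] |
| $k$ | $s\ge2$ support points | unbounded | $s$ suffice | follows from [6] |
| 2 | all | unbounded | exactly 3* | Theorem 3.3 |
| $k\ge3$ | all | at most $T$, $T\ge2$ | exactly $T+1$† | Theorems 3.1, 3.2 |
| $k\ge3$ | all | unbounded | no number suffices | Theorem 3.4 |

**Table 1:** Agents needed to handle every prior in a class. The budget can also be balanced when the prior has (*) at least three support points, or (†) full support.

Frongillo, Chen and Kash [8] study the same aggregation problem under conjugate priors, for a principal who has samples of her own. They characterize when one sample is enough, and show that two are enough under a Dirichlet prior. We do not address their conjectures about conjugate priors for exponential families.

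Chen, Shen and Zheng [6] pay for datasets by comparing them with those of peers. For a finite parameter set, they show that every change to the reported posterior is penalized once the peers hold enough data. Their bound grows with the number of parameter values. They also give a criterion for conjugate exponential families. Sim et al. [13] score datasets by the log-likelihood of a validation set. Our examples show that such scores can miss a change in the posterior, however large the validation set is.

Peer prediction [12] rests on *stochastic relevance*, meaning that different types hold different beliefs about their peers. Zhang and Chen [14] show that this condition is necessary. Our Lemma 3.2 adapts these facts and Theorem 2 of [8]. Our contribution is to determine when the condition can fail for independent samples, and how badly.

We borrow several tools. Expected scores based on $m$ observations are polynomials of degree at most $m$, a fact used in [9, 5]. It also underlies recent bounds on the number of *tasks* in prior-free peer prediction [3, 11], which is a different problem from ours. The duality between sign representation and orthogonality is familiar from polynomial threshold functions [1], and counting sign changes is a classical method for moment problems [10].

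Budgets are commonly balanced by charging a score to an agent who cannot influence it [9, 12]. We need a further step, because every peer may be needed to compute the score. General results on balanced Bayesian transfers [7] assume a distribution over all types, whereas we have none over sample sizes.

## 2. THE SETTING

Consider a poll on a race among $k\ge2$ candidates, in which each of $N\ge2$ agents has privately interviewed some randomly chosen voters. Let $\Delta$ be the set of strictly positive probability vectors on $[k]=\{1,\dots,k\}$. Our assumptions follow [9].

1. *Common prior.* The true distribution $p$ is drawn from a prior $\pi$ on a Borel set $M\subseteq\Delta$, the *model*. The agents and the mechanism know $\pi$. Unless stated otherwise, $M=\Delta$.

2. *Independent private evidence.* Agent $i$ sees $n_i$ draws from $p$, where $1\le n_i\le T$. We write $T=\infty$ when there is no cap. All draws are independent given $p$. Her *type* is her vector of outcome counts $c_i$, whose entries sum to $|c_i|=n_i$. The unit vectors $e_1,\dots,e_k$ are the *novice* types.

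3. *Rationality and risk neutrality.* Agents are Bayesian and maximize expected reward.

For a count vector $c$, write $p^c=\prod_a p_a^{c_a}$ and $Z(c)=\int p^c\,d\pi$. The posterior, and the resulting distribution of $m$ further observations, are

$$d\pi_c=\frac{p^c}{Z(c)}\,d\pi,\qquad \mu_m(c)=\int p^{\otimes m}\,d\pi_c .$$

The *ideal forecast* is $\mu_1(c_1+\dots+c_N)$.

A mechanism takes one message from each agent and returns rewards and a forecast. Message spaces are arbitrary. A strategy $\sigma_i$ maps types to messages.

**DEFINITION 2.1.** *A mechanism is $\delta$-revealing if there is a strategy profile $\sigma$ such that, for every vector of sample sizes:*

1. *$\sigma$ is a Bayes–Nash equilibrium of the game with those sizes.*
2. *For all evidence of those sizes, each coordinate of the forecast is within $\delta$ of the ideal forecast. This holds when everyone follows $\sigma$, and also when one agent substitutes another best response.*

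*A $0$-revealing mechanism is called revealing.*

The clause about other best responses excludes the mechanism that pays a constant and trusts the reports. It holds automatically in a strict equilibrium such as that of [9].

A mechanism is *strictly truthful* if messages are types and, for every vector of sizes, the truth is the unique best response to truthful peers. Such a mechanism is revealing once it outputs the ideal forecast for the reports. It is *budget balanced* if the rewards sum to zero at every report profile.

Let $P_m$ be the space of functions on $M$ given by polynomials in $p$ of degree at most $m$. Since $\sum_a p_a=1$, the monomials of degree exactly $m$ span $P_m$. Hence $\mu_m(c)=\mu_m(c')$ if and only if $\pi_c$ and $\pi_{c'}$ give the same integral to every $q\in P_m$.

## 3. BOUNDS ON THE NUMBER OF AGENTS

An agent's incentives depend only on her beliefs about her peers' evidence. If the peers hold $m$ observations, these beliefs are the moments of her posterior up to degree $m$. The ideal forecast, however, depends on moments of degree $m+1$. We therefore ask whether two bodies of evidence can agree up to one degree and disagree at the next.

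This turns on the set where one posterior density exceeds the other. If a polynomial of degree $m$ cuts out that set, then $m$ observations distinguish the posteriors. With one parameter, the boundary of the set consists of a few points. With two, it can be a curve whose degree grows with the sample size.

### 3.1 Confounded Types

**DEFINITION 3.1.** *Types $c,c'$ are $m$-confounded if $\mu_m(c)=\mu_m(c')$ but $\pi_c\ne\pi_{c'}$.*

**LEMMA 3.1.** *Let $g=p^c/Z(c)-p^{c'}/Z(c')$. If some $q\in P_m$ satisfies $qg>0$ wherever $g\ne0$ on $M$, then $c,c'$ are not $m$-confounded. In particular, they are not $m$-confounded if $|c|,|c'|\le m$.*

PROOF. If $\mu_m(c)=\mu_m(c')$, then $\int qg\,d\pi=0$. So $g=0$ almost everywhere, and $\pi_c=\pi_{c'}$. For the last statement, take $q=g$. □

Our mechanisms use two standard devices. To *draw* observations from a group of agents, pool their reported observations, order them uniformly at random, and take as many as needed. If the group is truthful, the draws are independent samples from $p$. Rewards are averaged over this randomization, so they are deterministic functions of the reports.

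Next, let $s$ be a vector-valued statistic on $[k]^m$, and let $\bar s(r)$ be its mean under $\mu_m(r)$. The Brier score [4] of a reported type $r$ is

$$B_s(r,y)=2\langle \bar s(r),s(y)\rangle-\|\bar s(r)\|^2 .$$

If $y\sim\mu_m(c)$, then reporting $r$ in place of $c$ lowers the expected score by

$$\|\bar s(r)-\bar s(c)\|^2. \tag{3.1}$$

We write $s_0(y)$ for the indicator vector of the sequence $y$, so that $\bar s_0=\mu_m$.

**LEMMA 3.2.**

1. *Suppose $N-1\le m\le T$ and two types satisfy $\mu_m(c)=\mu_m(c')$. If a $\delta$-revealing mechanism exists, then $\|\mu_1(c+z)-\mu_1(c'+z)\|_\infty\le2\delta$ for every count vector $z$ with $|z|=m$.*
2. *A revealing mechanism exists if and only if no two types are $(N-1)$-confounded.*

PROOF. (1) Give agents $2,\dots,N$ sample sizes that sum to $m$. Types $c$ and $c'$ of agent 1 then assign the same expected reward to every message. So $\sigma_1(c')$ is a best response for both. Suppose she sends it and the peers' counts sum to $z$. The resulting forecast must be within $\delta$ of both ideal forecasts.

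(2) Suppose no two types are $(N-1)$-confounded. Ask each agent for her type, and pay her $B_{s_0}$ on $N-1$ observations drawn from her peers. By (3.1), truth is a best response, and every best response $r$ of type $c$ has $\pi_r=\pi_c$. Since $\pi_{r+z}$ is proportional to $p^z\pi_r$, such a report leaves the pooled posterior unchanged.

Conversely, suppose $c,c'$ are $(N-1)$-confounded. By Lemma 3.1 there is a largest $m$ for which they are $m$-confounded, and $m<T$. If a revealing mechanism exists, part (1) gives $\mu_1(c+z)=\mu_1(c'+z)$ whenever $|z|=m$. But

$$\int p^zp_a\,d\pi_c=\mu_1(c+z)_a\int p^z\,d\pi_c,$$

and likewise for $c'$. Hence $\mu_{m+1}(c)=\mu_{m+1}(c')$, contrary to the choice of $m$. □

**Example.** Three agents can already fail for three outcomes. Consider the following four-point prior, and let $f=10^6p_1^2p_3-8600\,p_2$.

| $100\,p$ | $(1,1,98)$ | $(4,17,79)$ | $(7,33,60)$ | $(10,49,41)$ |
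|---|---|---|---|---|
| Unnormalized weight | $1/6$ | $1/33$ | $1/17$ | $1/57$ |
| $f$ | $12$ | $-198$ | $102$ | $-114$ |

The points are equally spaced on a line, and the weighted values of $f$ are $2,-6,6,-2$. Third differences annihilate quadratics, so $\int qf\,d\pi=0$ for all $q\in P_2$. Taking $q=1$ shows that $f$ is proportional to the difference of the posterior densities of types $(2,0,1)$ and $(0,1,0)$. These types are therefore 2-confounded.

### 3.2 The Lower Bound

We now confound an expert, who has seen outcome 1 exactly $T$ times, with a novice who has seen outcome 2. Let $k=3$ and $2\le T<\infty$, and use coordinates $x=p_1$, $y=p_2$. The two likelihoods are $x^T$ and $y$.

For $0<\varepsilon<1/2$, define two curves in $\Delta$:

$$\Gamma_+=\{(x,\varepsilon x^T):0<x<\varepsilon\},\qquad \Gamma_-=\{(x,x^T/\varepsilon):0<x<\varepsilon\}.$$

The expert's evidence is the more likely on $\Gamma_+$, and the novice's on $\Gamma_-$. Polynomials of degree below $T$ cannot separate these curves, which gives the following lemma.

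**LEMMA 3.3.** *Let $C$ be the set of linear functionals on $P_{T-1}$ of the form*

$$q\mapsto\int q\,d\beta-\int q\,d\alpha,$$

*where $\alpha$ and $\beta$ are finitely supported nonnegative measures on $\Gamma_+$ and $\Gamma_-$, respectively, and $\int x^{T-1}d\alpha\le\varepsilon$. Then the functional $q\mapsto q(1,0)$ lies in the interior of $C$.*

PROOF. The set $C$ is convex and lies in a finite-dimensional space. If the claim fails, separation gives a nonzero $q\in P_{T-1}$ with

$$\int q\,d\beta-\int q\,d\alpha\ge q(1,0)$$

for all admissible $\alpha,\beta$. Apply this first with $\alpha=\beta=0$, then with $\beta$ an arbitrarily large point mass, and then with $\alpha$ a point mass of size $\varepsilon/x^{T-1}$. We obtain

$$q(1,0)\le0,\qquad q\ge0\ \text{ on }\Gamma_-,\qquad q\le-\frac{q(1,0)}{\varepsilon}\,x^{T-1}\ \text{ on }\Gamma_+. \tag{3.2}$$

On both curves, $q(x,y)=q(x,0)+O(x^T)$ as $x\to0$. The last two inequalities thus give $-O(x^T)\le q(x,0)\le O(x^{T-1})$. It follows that $q(x,0)=\gamma x^{T-1}$ with $\gamma\ge0$. Since $\gamma=q(1,0)\le0$, we have $\gamma=0$. So (3.2) says that $q\ge0$ on $\Gamma_-$ and $q\le0$ on $\Gamma_+$.

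Write $q=y^b\,r(x,y)$, where $r(x,0)$ is not identically zero. Let $\kappa x^j$ be the lowest term of $r(x,0)$. Since $j\le T-1$, we have $r=\kappa x^j+O(x^{j+1})$ on both curves. Hence $q$ has the same strict sign on both curves near the origin, a contradiction. □

**THEOREM 3.1.** *Let $k\ge3$, $2\le T<\infty$ and $\delta<1/2$. There is a full-support prior on $\Delta$ under which no mechanism with $2\le N\le T$ agents is $\delta$-revealing.*

PROOF. First let $k=3$. Put $c=Te_1$, $c'=e_2$ and $f=x^T-y$. Choose $\varepsilon>0$ with $1-9\varepsilon>2\delta$.

*The prior.* Let $\tau$ be the Dirichlet$(L,1,1)$ distribution. As $L\to\infty$, it concentrates at $(x,y)=(1,0)$, where $f=1$. Fix $L$ so large that

$$\int x^{2T}d\tau\ge1-\varepsilon,\qquad\int y\,d\tau\le\varepsilon,$$

and the functional $q\mapsto\int qf\,d\tau$ belongs to $C$. The last requirement can be met by Lemma 3.3. There are then admissible $\alpha,\beta$ with

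$$\int qf\,d\tau=\int q\,d\beta-\int q\,d\alpha\qquad(q\in P_{T-1}). \tag{3.3}$$

Let $\pi$ be the normalization of

$$\omega=\tau+\frac{\alpha+\beta}{|f|}.$$

This prior has full support. Since $f>0$ on $\Gamma_+$ and $f<0$ on $\Gamma_-$, equation (3.3) says that $\int qf\,d\omega=0$ for all $q\in P_{T-1}$.

Thus the measures $F=x^T\omega$ and $G=y\,\omega$ have the same total mass and the same moments up to degree $T-1$. Their normalizations are $\pi_c$ and $\pi_{c'}$, so $\mu_{T-1}(c)=\mu_{T-1}(c')$.

*The forecasts.* Let $I=\int x^{T-1}dF=\int x^{T-1}dG$. By the definition of the curves,

$$F=x^T\tau+\frac{\alpha+\varepsilon\beta}{1-\varepsilon}.$$

Taking $q=x^{T-1}$ in (3.3) gives $\int x^{T-1}d\beta\le1+\varepsilon$. Therefore

$$1-\varepsilon\le\int x^T dF\le I\le1+\frac{\varepsilon+\varepsilon(1+\varepsilon)}{1-\varepsilon}\le1+5\varepsilon .$$

Since $x<\varepsilon$ on both curves, we also have

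$$\int x^TdG\le\int y\,d\tau+\varepsilon I\le\varepsilon+\varepsilon I.$$

Let $z=(T-1)e_1$. The two ideal forecasts of outcome 1 are

$$\mu_1(c+z)_1=\frac1I\int x^TdF\ge1-6\varepsilon,\qquad\mu_1(c'+z)_1=\frac1I\int x^TdG\le3\varepsilon .$$

They differ by more than $2\delta$. Lemma 3.2(1), with $m=T-1$, completes the case $k=3$.

*More outcomes.* For $k>3$, draw $(x,y)$ as above. Divide the remaining probability among outcomes $3,\dots,k$ according to an independent, uniformly distributed probability vector. The resulting prior has full support. Averaging over this vector turns each member of $P_{T-1}$ into a polynomial of degree at most $T-1$ in $(x,y)$. So the moment equalities and the two forecasts are unchanged. □

The expert and the novice in this construction disagree almost completely about $p$. Indeed, $F=\varepsilon G$ on $\Gamma_-$ and $G=\varepsilon F$ on $\Gamma_+$, while $G$ has mass at most $\varepsilon$ elsewhere. Hence $\pi_c(\Gamma_-)\le\varepsilon$ and $\pi_{c'}(\Gamma_-)\ge1-3\varepsilon$. Yet they assign the same value to every bet on the next $T-1$ observations.

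### 3.3 Matching Mechanisms with Balanced Budgets

If every peer is a novice, an agent's score may have to use all $N-1$ of their observations. Whoever funds that score can then influence it. Our remedy is to isolate the part of the score that needs every peer, and to make that part vanish on novice reports. An agent then pays it only when she faces a peer with several observations. In that case there is enough evidence to give her a separate, stronger incentive.

**LEMMA 3.4.** *Let $N\ge3$ and $m=N-1$. Suppose that:*

1. *$\mu_m$ is injective on types;*
2. *the support of $\pi$ spans $\mathbb R^k$;*
3. *for some $\gamma>0$, we have $\|\mu_m(e_a)-\mu_m(c)\|^2\ge\gamma$ for every outcome $a$ and every type $c\ne e_a$.*

*Then there is a strictly truthful, budget-balanced mechanism with bounded rewards.*

PROOF. The matrix $\int pp^{\mathsf T}d\pi$ is positive definite, and its columns are $Z(e_a)\mu_1(e_a)$. So there is a linear map $\Lambda$ with $\Lambda\mu_1(e_a)=\mu_m(e_a)$ for all $a$. Define the statistics

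$$s_1(y)=e_{y_1},\qquad s_2(y)=s_0(y)-\Lambda s_1(y).$$

Then $\mu_m=\bar s_2+\Lambda\bar s_1$. Moreover $\bar s_2(e_a)=0$, so

$$B_{s_2}(e_a,y)=0\quad\text{for all }a\text{ and }y. \tag{3.4}$$

All three Brier scores are bounded. Fix $\eta>0$ with $2\eta\sup|B_{s_2}|<\gamma$. Given reports $r_1,\dots,r_N$, make the following transfers, with indices taken modulo $N$.

- **(A)** For each ordered pair $i\ne j$, if the other $N-2$ agents report at least $m$ observations in total, then $j$ pays $i$ the amount $B_{s_0}(r_i,y)$. Here $y$ is drawn from those $N-2$ agents.
- **(B)** For each $i$, agent $i+1$ pays $i$ the amount $B_{s_1}(r_i,y)$. This needs only the observation $y_1$, which is drawn from agent $i+2$.
- **(C)** For each $i$, if every other agent reports a novice type, then agent $i+1$ pays $i$ the amount $\eta B_{s_2}(r_i,y)$. Here $y$ is drawn from all of $i$'s peers.

Every transfer is between two agents, so the budget balances.

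Fix an agent of type $c$ with truthful peers, and consider a report $r\ne c$. What she pays under (A) and (B) does not depend on her report. Which transfers she receives depends only on her peers' sample sizes.

*Case 1: every peer is a novice.* She receives nothing under (A). By (3.4), she pays nothing under (C). Her expected loss from reporting $r$ is therefore

$$\|\bar s_1(r)-\bar s_1(c)\|^2+\eta\,\|\bar s_2(r)-\bar s_2(c)\|^2 .$$

This is positive because $\mu_m(r)\ne\mu_m(c)$.

*Case 2: some peer has at least two observations.* She receives nothing under (C). Every other peer pays her under (A), and there is at least one such peer because $N\ge3$. So reporting $r$ lowers her expected receipts by at least $\|\mu_m(r)-\mu_m(c)\|^2>0$.

If neither $r$ nor $c$ is a novice type, she pays nothing under (C) with either report. Otherwise her expected receipts fall by at least $\gamma$, while her payment under (C) changes by less than $\gamma$. In both situations the misreport is strictly worse. □

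**THEOREM 3.2.** *Let $2\le T<\infty$ and $N\ge T+1$. Under every prior there is a revealing mechanism. If the prior has full support on $\Delta$, the mechanism can be taken strictly truthful and budget balanced.*

PROOF. The first statement follows from Lemmas 3.1 and 3.2.

Under full support, $\pi_c=\pi_{c'}$ forces $p^{c-c'}$ to be constant on $\Delta$. Letting one coordinate at a time tend to zero shows that $c=c'$. So $\mu_{N-1}$ is injective by Lemma 3.1. Full support gives condition 2 of Lemma 3.4, and condition 3 holds because there are finitely many types. □

For two outcomes, no cap on sample sizes is needed.

**THEOREM 3.3.** *Let $k=2$, $T=\infty$ and $N\ge3$. Under every prior there is a revealing mechanism. If the prior has at least three support points, the mechanism can be taken strictly truthful and budget balanced, with bounded rewards. Under the uniform prior, no mechanism with two agents is revealing.*

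PROOF. Write $p=(t,1-t)$. For types $c\ne c'$, the function $g$ of Lemma 3.1 has the sign of

$$\ell(t)=a\log t+b\log(1-t)+\text{constant},\qquad(a,b)=c-c'\ne(0,0).$$

The derivative $\ell'(t)=\frac{a-(a+b)t}{t(1-t)}$ has at most one zero, so $\ell$ has at most two zeros.

Let $q=\pm\prod_j(t-t_j)$, where the $t_j$ are the zeros at which $\ell$ changes sign. For one choice of sign, $qg>0$ wherever $g\ne0$. Thus no two types are 2-confounded, and Lemma 3.2 gives a revealing mechanism.

Suppose $\pi$ has at least three support points. Then $g$ cannot vanish almost everywhere, so $\mu_2$ is injective. By Lemma A.1, each $\mu_2(e_a)$ is at positive distance from the set of all other values of $\mu_2$. Both properties pass to $\mu_{N-1}$, of which $\mu_2$ is a marginal. The support spans $\mathbb R^2$, so Lemma 3.4 applies.

Finally, types $(1,1)$ and $(2,2)$ are 1-confounded under the uniform prior. This is the obstruction noted in [8, 9]. □

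### 3.4 Unbounded Samples and the Dimension of the Model

The prior of Theorem 3.1 depends on $T$ and places mass near the boundary of the simplex. We now show that exact revelation can fail for all $N$ under a single prior, and inside any analytic model with at least two parameters.

**DEFINITION 3.2.** *An analytic model of dimension $d\ge1$ is a set $M=p(\Theta)\subseteq\Delta$, where $\Theta\subseteq\mathbb R^d$ is convex with nonempty interior. The map $p$ must be real analytic on a neighborhood of $\Theta$, have Jacobian of rank $d$ throughout $\Theta$, and be a homeomorphism from $\Theta$ to $M$.*

We identify $M$ with $\Theta$. The simplex $\Delta$ is an analytic model of dimension $k-1$. A pair of independent coins with unknown biases is one of dimension 2.

We need likelihood ratios with level sets on which no nonzero member of $P_m$ vanishes. These come from the following consequence of Ax's theorem [2, Theorem 3].

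> If $y_1,\dots,y_r\in\mathbb C[[t_1,\dots,t_d]]$, with $r\ge1$, have zero constant term and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**LEMMA 3.5.** *Let $M$ be an analytic model of dimension $d\ge2$, let $O$ be an open ball in the interior of $\Theta$, and let $m\ge1$. After relabeling outcomes, there are a point $\theta^*\in O$, an integer $b\ge1$ and a number $\lambda>0$ such that $g=p_1^b-\lambda p_2$ has the following property. If $q\in P_m$ and $qg\ge0$ on a neighborhood of $\theta^*$, then $q=0$.*

PROOF. We work in the field of quotients of real analytic functions on $O$. By the identity theorem, shrinking $O$ does not affect algebraic relations in this field. Let $K$ be the subfield $\mathbb R(p_1,\dots,p_k)$.

*Step 1: some $\log p_a$ is transcendental over $K$.* Fix $\theta_0\in O$, and expand the functions $\log(p_a/p_a(\theta_0))$ as power series at $\theta_0$. Let $y_1,\dots,y_r$ be a maximal $\mathbb Q$-independent subset of them. Since $p$ is not constant, $r\ge1$.

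Each $p_a$ has a positive power that is a constant multiple of a Laurent monomial in $e^{y_1},\dots,e^{y_r}$. Suppose every $\log p_a$ were algebraic over $K$. Then every $y_j$ would be algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$, contradicting Ax's theorem. Relabel so that $u=\log p_1$ is transcendental over $K$.

*Step 2: a transcendental slope.* The function $u$ is not constant, and the Jacobian has rank at least 2. So for some other outcome, say 2, the functions $u$ and $v=\log p_2$ have independent differentials at a point of $O$. Shrink $O$ to a box in analytic coordinates $(u,v,s)$, where $s\in\mathbb R^{d-2}$ is centered at zero and is absent if $d=2$.

Choose points $(u_0,v_0,0)$ and $(u_0,v_1,0)$ in the box with $v_0\ne v_1$, and put $\xi_j=(v-v_j)/(u-u_0)$. The difference

$$\xi_0-\xi_1=\frac{v_1-v_0}{u-u_0}$$

is transcendental over $K$. Hence so is one of the two slopes, say $\xi_0$. Set $\theta^*=(u_0,v_0,0)$.

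*Step 3: the exponent.* Let $\phi_1,\dots,\phi_D$ be a basis of $P_m$. Expand each function

$$\phi_j(u_0+t,\ v_0+bt,\ s)$$

as a power series in $(t,s)$. The coefficients are polynomials in $b$. Arrange them in a matrix with one column for each $j$ and one row for each monomial in $(t,s)$.

Suppose this matrix has rank less than $D$ over $\mathbb R(b)$. Then there are real polynomials $Q_j$, not all zero, such that

$$\sum_jQ_j(b)\,\phi_j(u_0+t,v_0+bt,s)=0$$

for $|b|<1$ and small $t,s$. Thus $\sum_jQ_j(\xi_0)\phi_j=0$ on a nonempty open set. The polynomial $\sum_j\phi_jQ_j(X)\in K[X]$ is nonzero, because the $\phi_j$ are linearly independent over $\mathbb R$. This contradicts the transcendence of $\xi_0$.

Some $D\times D$ minor is therefore a nonzero polynomial in $b$. Choose a positive integer $b$ that is not one of its roots. Then no nonzero member of $P_m$ vanishes near $\theta^*$ on the hypersurface

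$$H=\{v-v_0=b(u-u_0)\}.$$

With $\lambda=e^{bu_0-v_0}$, the function $g$ changes sign across $H$. If $qg\ge0$ near $\theta^*$, continuity forces $q$ to vanish on $H$ near $\theta^*$. Hence $q=0$. □

**THEOREM 3.4.** *Let $M$ be an analytic model of dimension $d$, and let $T=\infty$.*

1. *If $d=1$ and $M$ is compact, there is a number $N_0$ such that, for every $N\ge N_0$, every prior on $M$ admits a revealing mechanism with $N$ agents.*
2. *If $d\ge2$, every prior on $M$ is a limit, in total variation, of full-support priors that admit no revealing mechanism for any $N$.*

PROOF OF (1). Here $\Theta$ is a compact interval. Let $V$ be the span of $1,\log p_1,\dots,\log p_k$. We claim that nonzero members of $V$ have at most $R$ zeros in $\Theta$, for some $R\ge1$.

Otherwise, fix a norm on $V$ and take $\ell_n\in V$ of norm one with at least $n$ zeros. Each $\ell_n$ has at least $\sqrt n$ zeros in some interval of length $O(1/\sqrt n)$. Along a subsequence, these intervals converge to a point $\theta_0$. Since $V$ is finite dimensional, we may also assume that $\ell_n$ converges, with all derivatives, to a nonzero $\ell\in V$. By Rolle's theorem, $\ell$ and all its derivatives vanish at $\theta_0$. This contradicts analyticity.

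Since $M$ is a compact embedded arc, the map $p(\theta)\mapsto\theta$ extends to a $C^1$ function on $\mathbb R^k$. Approximate this extension in the $C^1$ norm on $[0,1]^k$ by a polynomial $h$. For a close enough approximation, $h(p(\theta))$ is strictly increasing in $\theta$.

For any two types, the function $g$ of Lemma 3.1 has the sign of some $\ell\in V$. If $\ell=0$, the posteriors coincide. Otherwise, apply that lemma with

$$q=\pm\prod_j\bigl(h-h(p(\theta_j))\bigr),$$

where the $\theta_j$ are the sign changes of $\ell$. The degree of $q$ is at most $R\deg h$. By Lemma 3.2, we may take $N_0=1+R\deg h$. □

PROOF OF (2). Full-support priors are dense, so let $\pi^0$ be such a prior, and fix $0<\varepsilon<1/2$. Choose disjoint open balls $O_1,O_2,\dots$ in the interior of $\Theta$ whose total $\pi^0$-mass is less than $\varepsilon$. A tail of any infinite disjoint family will do. We use the ball $O_m$ to create an $m$-confounded pair.

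For each $m$, let $\theta_m\in O_m$ and $g_m$ be given by Lemma 3.5. Let $\phi^m:M\to\mathbb R^{D_m}$ list a basis of $P_m$. For measures, $\|\cdot\|$ denotes the total variation norm.

*Step 1: evidence that points to $O_m$.* Put $p^*=p(\theta_m)$. The closure $E$ of $p(\Theta\setminus O_m)$ in the closed simplex is compact and does not contain $p^*$. By Gibbs' inequality,

$$(p^*)^\zeta>\max_{p\in E}p^\zeta$$

when $\zeta=p^*$. By continuity, this also holds for some rational $\zeta\in\Delta$. Clearing denominators gives a count vector $z_m$ with the same property.

A suitable multiple $w_m$ of $p^{z_m}$ therefore satisfies $w_m\le\rho_m$ outside $O_m$, for some $\rho_m<1$. It also satisfies $w_m\ge1$ on a neighborhood $W_m\subseteq O_m$ of $\theta_m$. For an integer $n_m\ge1$ to be chosen, define

$$\Phi_m(\nu)=\int w_m^{n_m}\,g_m\,\phi^m\,d\nu\in\mathbb R^{D_m}.$$

We seek a measure on which every $\Phi_m$ vanishes.

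*Step 2: local corrections.* By Lemma 3.5, the vectors $g_m(\theta)\phi^m(\theta)$, for $\theta\in W_m$, lie in no closed half-space through the origin. So the convex cone they generate is all of $\mathbb R^{D_m}$.

For each coordinate $j$, choose finitely supported nonnegative measures $\nu_{m,j}^+$ and $\nu_{m,j}^-$ on $W_m$ that integrate $g_m\phi^m$ to plus and minus the $j$th unit vector. Let $S_m$ be the union of their supports. For $x\in\mathbb R^{D_m}$, put

$$R_m(x)=w_m^{-n_m}\sum_j\Bigl(\max(x_j,0)\,\nu_{m,j}^-+\max(-x_j,0)\,\nu_{m,j}^+\Bigr).$$

This is a nonnegative measure on $S_m$, with $\Phi_m(R_m(x))=-x$ and $R_m(0)=0$. Since $w_m\ge1$ on $S_m$, the map $R_m$ has a Lipschitz constant $L_m$, with respect to $\|x\|_1$, that does not depend on $n_m$.

*Step 3: the corrections barely interact.* If a signed measure $\nu$ is carried by the complement of $O_m$, then $\|\Phi_m(\nu)\|_1\le C_m\rho_m^{n_m}\|\nu\|$. Here $C_m=\sup_M\|g_m\phi^m\|_1$ does not depend on $n_m$. Choose $n_m$, and then $\kappa_m\in(0,1]$, so that

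$$L_mC_m\rho_m^{n_m}\le\varepsilon2^{-m},\qquad L_m\bigl\|\Phi_m(\kappa_m\pi^0|_{O_m})\bigr\|_1\le\varepsilon2^{-m}. \tag{3.5}$$

Let $\pi^1$ be $\pi^0$ with its restriction to each $O_m$ multiplied by $\kappa_m$. This measure has full support, and $\|\pi^1-\pi^0\|<\varepsilon$.

Consider sequences $(\nu_m)$ of nonnegative measures on the sets $S_m$, with finite total mass. They form a complete metric space under the distance $\sum_m\|\nu_m-\nu_m'\|$. Define a map $\Psi$ on this space by

$$\Psi(\nu)_m=R_m\Bigl(\Phi_m\Bigl(\pi^1+\sum_{l\ne m}\nu_l\Bigr)\Bigr).$$

By (3.5), we have $\sum_m\|\Psi(\nu)_m\|\le\varepsilon\bigl(2+\sum_m\|\nu_m\|\bigr)$, and $\Psi$ is a contraction with constant $\varepsilon$. It therefore has a fixed point, whose total mass is at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$.

At this fixed point, the measure $\omega=\pi^1+\sum_m\nu_m$ satisfies $\Phi_m(\omega)=0$ for every $m$. Its normalization $\pi$ has full support, and $\|\pi-\pi^0\|\le10\varepsilon$.

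*Step 4: the confounded types.* Fix $m$, and label the outcomes so that $g_m=p_1^b-\lambda p_2$. Put

$$c=n_mz_m+be_1,\qquad c'=n_mz_m+e_2.$$

Then $\int q\,(p^c-\lambda p^{c'})\,d\pi=0$ for all $q\in P_m$. Taking $q=1$ gives $Z(c)=\lambda Z(c')$, and hence $\mu_m(c)=\mu_m(c')$.

The two posterior densities differ by $p^{n_mz_m}g_m/Z(c)$, which is nonzero on a nonempty open set. Since $\pi$ has full support, $c$ and $c'$ are $m$-confounded. This holds for every $m$, so Lemma 3.2 rules out every $N$. □

**COROLLARY 3.1.** *Let $k\ge3$ and $T=\infty$. Every Dirichlet prior admits a revealing mechanism with three agents. Yet arbitrarily close to it in total variation is a full-support prior that admits no revealing mechanism with any number of agents.*

PROOF. A Dirichlet distribution is determined by its predictions of two observations [8, Theorem 4], so Lemma 3.2 gives the first statement. The second is Theorem 3.4 with $M=\Delta$. □

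## 4. DISCUSSION

Conjugacy plays different roles in different models. For a coin it is a convenience: the three-agent guarantee of [9] survives every change of prior, and outside degenerate cases budget balance costs no additional agent. For a three-way race, or for two coins observed together, some restriction on the prior or on sample sizes is unavoidable.

Our lower bounds are worst-case statements. The priors are specially constructed, and although Theorem 3.4 shows that they are dense, we do not claim that they are typical. Theorem 3.4 rules out exact pooling only. The large error in Theorem 3.1 occurs on evidence that may be very unlikely, so it does not imply a large expected error.

The obstruction does leave a quantitative trace when its exact hypotheses fail. Suppose rewards lie in $[0,1]$, and the beliefs of types $c$ and $c'$ about the peers' evidence differ by at most $\kappa$ on every event. Type $c'$ weakly prefers her own equilibrium message, so type $c$ loses at most $2\kappa$ by sending it. For the expert and novice of Theorem 3.1, this applies in two situations:

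- If the peers hold fewer than $T$ observations and the prior is perturbed, then $\kappa$ tends to zero with the perturbation.
- If sample sizes are random, independently of each other and of $p$, then $\kappa$ is at most the probability that the peers hold $T$ or more observations.

Like the original mechanism, ours require knowledge of the prior, and we do not claim that truth is their only equilibrium. Two questions remain. Our dichotomy assumes finitely many outcomes, and we do not know its analog for general outcome spaces. Also, our perturbations thin the prior in some regions and add atoms there. It would be useful to know whether a fixed number of agents suffices for all priors whose density is within a constant factor of a given Dirichlet density.

## APPENDIX

### A. NOVICE BELIEFS ARE ISOLATED FOR BINARY OUTCOMES

With no cap on sample sizes there are infinitely many types, so condition 3 of Lemma 3.4 needs an argument. The idea is that a large sample concentrates the posterior near at most two points, while a novice's posterior is spread over at least three.

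**LEMMA A.1.** *Let $k=2$, and let $\pi$ have at least three support points. No sequence of distinct types $c_n$ satisfies $\mu_2(c_n)\to\mu_2(e_a)$ for a novice type $e_a$.*

PROOF. Suppose there is such a sequence. Then $|c_n|\to\infty$. Passing to a subsequence, the frequency $s_n$ of outcome 1 in $c_n$ converges to some $s\in[0,1]$.

Write $t=p_1$, and let $S$ be the support of $\pi$ as a measure on $[0,1]$. Put

$$\alpha=\max(S\cap[0,s]),\qquad\beta=\min(S\cap[s,1]).$$

If one of these sets is empty, give both numbers the value of the one that exists. The quadratic $q(t)=(t-\alpha)(t-\beta)$ is nonnegative on $S$. Since $\pi$ is not concentrated on two points, $\int q\,d\pi_{e_a}>0$.

We claim that $\pi_{c_n}([\beta+\xi,1))\to0$ for every $\xi>0$. We may assume $\beta\ge s$ and $\beta+\xi<1$, since otherwise the set has prior mass zero. Let

$$\psi_s(t)=s\log t+(1-s)\log(1-t),$$

omitting the first term when $s=0$. The likelihood of $c_n$ is $\exp(|c_n|\psi_{s_n}(t))$.

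The function $\psi_s$ is continuous at $\beta$ and strictly decreasing on $[s,1)$. Since $\beta\in S$, there is a compact set $J\subset(0,1)$ with $\pi(J)>0$ and $\min_J\psi_s>\psi_s(\beta+\xi)$. For large $n$ we have $s_n<\beta+\xi$, and so, for some fixed $\kappa>0$,

$$\sup_{t\ge\beta+\xi}\psi_{s_n}(t)=\psi_{s_n}(\beta+\xi)\le\min_J\psi_{s_n}-\kappa .$$

Consequently $\pi_{c_n}([\beta+\xi,1))\le e^{-\kappa|c_n|}/\pi(J)\to0$, as claimed.

By symmetry, $\pi_{c_n}((0,\alpha-\xi])\to0$. There is no mass strictly between $\alpha$ and $\beta$, so $\int q\,d\pi_{c_n}\to0$. But $q\in P_2$, so these integrals converge to $\int q\,d\pi_{e_a}>0$, a contradiction. □
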